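# A $\kappa^{3/4}$ lower bound for memory gradient methods in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by tuning the multiobjective memory gradient method of Chen, Yang and Zhao. For every $m\ge2$ and every large condition number $\kappa$, we construct $m$ smooth strongly convex objectives, differing only by affine functions, on which the method needs $\Omega(\kappa^{3/4})$ iterations to reduce the criticality measure by a fixed factor. The dimension grows with $\kappa$. The bound holds for every memory length, all parameters allowed by their sufficient descent rule, and all stepsizes satisfying the Armijo inequality with a fixed constant. These may be chosen with complete knowledge of the problem. The underlying single-objective theorem also covers gradient descent with arbitrary Armijo stepsizes. If the iterates are only required to stay in the initial level set, we obtain $\Omega(\kappa^{2/3})$. For two objectives of unequal curvature and monotone steps, the best possible order under the rule is $\kappa\log(1/\varepsilon)$. Whether the exponent $3/4$ is attained remains open.

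## 1. Introduction

In a multiobjective optimization problem (MOP), several functions are minimized at once and one looks for a Pareto critical point. The basic descent method is due to Fliege and Svaiter [1]. It moves along a direction $v(x)$ that decreases every objective, and its rates were analyzed in [2]. Conjugate gradient variants, which reuse the last direction, were introduced in [3].

Chen, Yang and Zhao [4] extended the scalar memory gradient method of Narushima and Yabe [5] to MOPs. Their direction is $\gamma_kv(x^k)$ plus a positive combination of the last $N$ directions. They prove sufficient descent and global convergence, and state sublinear and linear rates. Nonmonotone versions appear in [6]. The experiments in [4] are sensitive to the parameters, and that paper ends by asking how these should be selected and whether Goldstein, Wolfe or nonmonotone stepsizes would help. We ask how fast the method can be under the best of all these choices.

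In scalar optimization, the optimal first-order complexity on smooth strongly convex functions is $\sqrt\kappa\log(1/\varepsilon)$ [7, 8]. Sampaio [9] transferred the lower bound to MOPs. Stronger bounds are known for restricted methods. For gradient descent with predetermined stepsizes, the silver exponent $0.786\ldots$ of [10] is now known to be optimal [11–14]. Those lower bounds build the function from the stepsize schedule, and adaptive stepsizes can do better (see [14]). Exact subspace minimization with a short memory can need order $\kappa$ iterations [15], but there the coefficients are dictated by the minimization. When stepsizes and memory coefficients may adapt freely to the problem, the best published lower bound that we know is the classical $\sqrt\kappa$.

We improve on this bound by using two features of the rule in [4]. Its memory coefficients are positive, and the Jacobian norm in its safeguard makes the memory small when the objectives conflict. For large $\kappa$ we prove the following.

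- With one objective, nonnegative memory and a sufficient decrease condition with fixed constant, $\Omega(\kappa^{3/4}/\sqrt\vartheta)$ iterations are needed. Here $\vartheta$ bounds the ratio of each direction to its gradient part (Theorem 4.1).
- With $m\ge2$ objectives differing by affine functions, the rule of [4] needs $\Omega(\kappa^{3/4})$ iterations under Armijo steps, with no assumption on this ratio. It needs $\Omega(\kappa^{2/3})$ iterations under any steps that keep the iterates in the initial level set (Theorem 5.1).
- With two objectives of unequal curvature and monotone steps, the rule cannot improve the order of steepest descent (Theorem 5.2).

In the first two results the dimension is at most $\kappa$, and the problem is fixed before the parameters are chosen.

The main proof couples two obstructions. One-sided penalties on unused coordinates make most of the progress come from steps of bounded size. A Chebyshev inequality then limits how often steps of that size can occur. Penalties that activate a new coordinate resemble the checkpoint constructions of [11, 12], although our thresholds do not depend on the stepsizes. The use of Chebyshev polynomials is classical [7, 16]. Positivity of the memory is what allows the two arguments to be combined.

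Section 2 collects preliminaries and Section 3 describes the method. Section 4 proves the single-objective bounds, and Section 5 derives the bounds for MOPs. Section 6 shows that the two structural conditions of Theorem 4.1 are needed. Section 7 concludes.

## 2. Preliminaries

We write $\langle m\rangle=\{1,\dots,m\}$, $e=(1,\dots,1)^\top$ and $t_+=\max\{t,0\}$, and $\preceq$ denotes the componentwise order. Consider
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top ,$$
where each $F_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $\mathcal L=\{x:F(x)\preceq F(x^0)\}$. As in [4], let
$$\psi(x,d)=\max_i\langle\nabla F_i(x),d\rangle,\qquad \|JF(x)\|=\max_i\|\nabla F_i(x)\|.$$
The steepest descent direction is $v(x)=-\sum_i\lambda_i(x)\nabla F_i(x)$, where $\lambda(x)$ minimizes the norm of this sum over the unit simplex. A point is Pareto critical exactly when $v(x)=0$. The next facts follow from the optimality conditions for $\lambda(x)$; see [1].

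**Proposition 2.1.**

(i) $\psi(x,v(x))=-\|v(x)\|^2$, and $\langle\nabla F_i(x),v(x)\rangle=-\|v(x)\|^2$ whenever $\lambda_i(x)>0$.

(ii) $\psi(x,\cdot)$ is sublinear, $\|v(x)\|\le\|JF(x)\|$, and $-\|v(x)\|\|d\|\le\psi(x,d)\le\|JF(x)\|\|d\|$.

For a single objective $f$ with minimizer $x^*$ and minimum $f^*$, we use the standard inequalities [8]
$$\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2\mu},\qquad \|\nabla f(x)\|^2\le2L(f(x)-f^*).\tag{1}$$
We also need the inequalities of Bernstein and Chebyshev.

**Proposition 2.2** ([17]).

(i) A real trigonometric polynomial $R$ of degree at most $K$ satisfies $\max|R'|\le K\max|R|$.

(ii) Let $P$ be a real polynomial of degree at most $K$ with $|P|\le B$ on an interval of length one. At distance $r$ from that interval,
$$|P|\le B\cosh\big(K\operatorname{arccosh}(1+2r)\big)\le B\exp(2K\sqrt r).$$

## 3. Multiobjective memory gradient method

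We consider sequences of the form
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=\gamma_kv(x^k)+\sum_{j=1}^{k}\beta_{kj}d^{k-j},\qquad \alpha_k,\gamma_k\ge0,\tag{2}$$
which stop if $v(x^k)=0$. No restriction is placed on the information used to select the coefficients. The parameters of [4, Lemma 3.2] obey the following rule.

**Rule (R).** Let $N\ge1$, $N_k=\min\{k,N\}$ and $\gamma_k>0$. Set $\beta_{kj}=0$ for $j>N_k$. For $j\le N_k$ set
$$\beta_{kj}=\frac{\|v(x^k)\|^2}{N_k\phi_{kj}},\qquad\text{where}\quad \gamma_k\phi_{kj}>\psi(x^k,d^{k-j})+\|JF(x^k)\|\|d^{k-j}\|.$$

The Armijo inequality with constant $\rho\in(0,1)$ is
$$F(x^{k+1})\preceq F(x^k)+\rho\alpha_k\psi(x^k,d^k)e.\tag{3}$$
It is part of the backtracking, Goldstein and Wolfe strategies. The first inequality in the next lemma is due to [4].

**Lemma 3.1.** Assume (R), and write $v=v(x^k)$ and $J=\|JF(x^k)\|$. Then $\beta_{kj}\ge0$ and
$$-\psi(x^k,d^k)\ge\tfrac12\gamma_k\|v\|^2,\qquad-\psi(x^k,d^k)\ge\tfrac13\|v\|\|d^k\|.\tag{4}$$
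If $J\ge2\|v\|$, then also
$$\|d^k-\gamma_kv\|\le 2\gamma_k\|v\|^2/J\le\gamma_k\|v\|.\tag{5}$$

*Proof.* Proposition 2.1(ii) gives $\phi_{kj}>0$, so $\beta_{kj}\ge0$. Put
$$B=\sum_j\beta_{kj}\|d^{k-j}\|,\qquad S=\sum_j\beta_{kj}\psi(x^k,d^{k-j}).$$
Then $-\|v\|B\le S\le JB$. Rule (R) gives $S+JB\le\gamma_k\|v\|^2$, and hence $2S\le\gamma_k\|v\|^2$. By sublinearity,
$$-\psi(x^k,d^k)\ge\gamma_k\|v\|^2-S\ge\max\{\tfrac12\gamma_k\|v\|^2,\ JB\}.$$
Since $\|v\|\|d^k\|\le\gamma_k\|v\|^2+JB$, we obtain (4). Finally, $(J-\|v\|)B\le\gamma_k\|v\|^2$, which yields (5). $\square$

Our main bound uses only the following conditions, with $\vartheta\ge1$ and $\sigma\in(0,1]$.

- **(C1)** $\beta_{kj}\ge0$ for all $j$.
- **(C2)** $\|d^k\|\le\vartheta\gamma_k\|v(x^k)\|$.
- **(C3)** $F(x^k)-F(x^{k+1})\succeq\sigma\|v(x^k)\|\|x^{k+1}-x^k\|e$.

For $m=1$, (C3) is the primary descent condition of [18]. By Lemma 3.1, (R) and (3) imply (C1) and (C3) with $\sigma=\rho/3$. They imply (C2) with $\vartheta=2$ wherever $\|JF\|\ge2\|v\|$. Gradient descent with Armijo steps satisfies all three conditions with $\vartheta=1$ and $\sigma=\rho$.

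The linear rate in [4, Theorem 5.2] is derived from a bound $\|JF(x^k)\|\le\xi\|v(x^k)\|$, which fails when the Jacobian at the limit is nonzero. We therefore give a direct upper bound for comparison.

**Proposition 3.1.** Assume (R) and take the stepsize $\alpha_k=-\psi(x^k,d^k)/(2L\|d^k\|^2)$ of [4]. Then every objective decreases at every step, and $\|v(x^k)\|\le\varepsilon\|v(x^0)\|$ for some $k\le48\kappa\lceil\log_2(1/\varepsilon)\rceil$.

*Proof.* By smoothness and (4), step $k$ decreases each $F_i$ by at least
$$\frac{3\psi^2(x^k,d^k)}{8L\|d^k\|^2}\ge\frac{\|v(x^k)\|^2}{24L}.$$
By (1), the function $\sum_i\lambda_i(x^k)F_i$ can fall by at most $\|v(x^k)\|^2/(2\mu)$ after iteration $k$. Thus at most $48\kappa$ later steps start with $\|v\|>\|v(x^k)\|/2$. Repeating this argument proves the claim. $\square$

## 4. Lower bound analysis

In this section $m=1$, so $v=-\nabla f$. Set $\mu=2/(\kappa-1)$, and let $q$ be an integer such that
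$$q\ge300,\qquad q^2\le1/\mu\le q^4.\tag{6}$$
Put $a=16\mu q$ and $M=4q^2$, and define
$$t_i=\mu+\frac12\Big(1+\cos\frac{(2i-1)\pi}{2M}\Big),\qquad i\in\langle M\rangle.$$
For $x=(w,u,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^M$, let
$$f(x)=\frac\mu2\big(w^2+\|u\|^2\big)-aw+\sum_{b=1}^qh_b(x)+\frac12\sum_{i=1}^Mt_iy_i^2,\qquad h_b(x)=\frac12\Big(\frac{w-b}{\sqrt q}-u_b\Big)_+^2.\tag{7}$$
The starting point $x^0$ has $w=0$, $u=0$ and $y_i=4\mu$ for all $i$. Write $G=\|\nabla f(x^0)\|$.

**Lemma 4.1.** The function $f$ is $\mu$-strongly convex with a $(2+\mu)$-Lipschitz gradient, so $L/\mu=\kappa$. Its minimizer has $y^*=0$ and $w^*\ge4q$. Moreover,
$$a\le G\le\sqrt2\,a,\qquad f(x^0)-f^*\le a^2/\mu=256\mu q^2.$$

*Proof.* The map $(w,u)\mapsto(w/\sqrt q-u_b)_b$ has squared norm $2$, and $\mu\le t_i\le1+\mu$. This proves the first claim.

Clearly $y^*=0$. At $w=a/(2\mu)$, $u_b=w/\sqrt q$ and $y=0$, we have $f=-a^2/(4\mu)$. Since $f\ge-aw$ everywhere, $w^*\ge a/(4\mu)=4q$.

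At $x^0$ we have $\partial_wf=-a$, $\nabla_uf=0$ and $\|\nabla_yf\|\le8\mu\sqrt M=a$. This bounds $G$, and (1) gives the last inequality. $\square$

Fix a sequence (2) starting at $x^0$, and write
$$g^k=\nabla f(x^k),\qquad s^k=x^{k+1}-x^k,\qquad\eta_k=\alpha_k\gamma_k.$$
Call an index $K$ *successful* if $\|x^K-x^*\|\le G/(16\mu)$. By (1), an index $k$ that is not successful satisfies
$$\|\nabla f(x^k)\|>\frac{\|\nabla f(x^0)\|}{16},\qquad f(x^k)-f^*>\frac{f(x^0)-f^*}{256},\qquad\|x^k-x^*\|>\frac{\|x^0-x^*\|}{16}.\tag{8}$$

Let $K$ be successful. By Lemma 4.1, $\|x^K-x^*\|\le2q$, so
$$w^K\ge2q>q+1,\qquad|y_i^K|\le2q.\tag{9}$$
For $b\in\langle q+1\rangle$, let $k_b$ be the first index with $w^{k_b}>b$. Then $1\le k_1\le\dots\le k_{q+1}\le K$. The sets
$$I_b=\{k:k_b\le k<k_{b+1}\},\qquad b\in\langle q\rangle,$$
are pairwise disjoint and may be empty.

**Lemma 4.2.** For each $b\in\langle q\rangle$, both $h_b$ and $\nabla h_b$ vanish at $x^{k_b-1}$. Moreover, either $h_b(x^{k_b})>1/(8q)$ or $w^{k_{b+1}}-w^{k_b}>1/2$.

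*Proof.* If $w\le b$ and $u_b=0$, then $h_b$, $\nabla h_b$ and $\partial f/\partial u_b$ vanish. By induction in (2), $d^k$ has zero $u_b$-component for $k<k_b$. Hence $u_b^k=0$ for $k\le k_b$, which gives the first claim. It also gives
$$h_b(x^{k_b})=\frac{(w^{k_b}-b)^2}{2q}.$$
If this is at most $1/(8q)$, then $w^{k_b}\le b+1/2$, whereas $w^{k_{b+1}}>b+1$. $\square$

The next lemma is where positivity of the memory enters.

**Lemma 4.3.** Assume (C1), and let $0<T\le q^2$. If $\sum_{k\in I_b}\eta_k\ge T$ for at least $q/2$ values of $b$, then $K\ge q\sqrt T/12$.

*Proof.* We may assume $K\le q^2$. Using the coefficients of the given run, define polynomials by $P_0=1$ and
$$Q_k(t)=-\gamma_ktP_k(t)+\sum_{j=1}^k\beta_{kj}Q_{k-j}(t),\qquad P_{k+1}=P_k+\alpha_kQ_k.$$
Then $\deg P_k\le k$. Since $\partial f/\partial y_i=t_iy_i$, we have $y_i^k=4\mu P_k(t_i)$.

By (9) and (6), $|P_K(t_i)|\le q/(2\mu)\le q^5/2$. Consider the trigonometric polynomial
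$$R(\omega)=P_K\big(\mu+(1+\cos\omega)/2\big).$$
Every $\omega\in[0,\pi]$ lies within $\pi/(2M)$ of a node $(2i-1)\pi/(2M)$. Since $K\le M/4$, Proposition 2.2(i) gives
$$\max|R|\le\frac{q^5}2+\frac\pi8\max|R|.$$
Thus $|P_K|\le q^5$ on $[\mu,\mu+1]$. The point $-1/T$ is at distance $1/T+\mu\le2/T$ from this interval. Proposition 2.2(ii) therefore yields
$$P_K(-1/T)\le q^5\exp\big(2K\sqrt{2/T}\big).\tag{10}$$

We now bound the same value from below. At $t=-1/T$, (C1) and induction show that $P_k\ge1$ and $Q_k\ge\gamma_kP_k/T\ge0$. Hence $P_{k+1}\ge(1+\eta_k/T)P_k$ at this point, and
$$P_K(-1/T)\ge\prod_{b=1}^q\Big(1+\frac1T\sum_{k\in I_b}\eta_k\Big)\ge2^{q/2}.\tag{11}$$
For $q\ge300$ we have $\frac q2\ln2-5\ln q\ge q/4$. Comparing (10) and (11) gives $K\ge q\sqrt T/(8\sqrt2)\ge q\sqrt T/12$. $\square$

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. For every $\sigma\in(0,1]$ and all $\kappa\ge\kappa_0(\sigma)$, there are a function $f$ of the form (7), in dimension at most $\kappa-1$, and a point $x^0$ such that, for every $\vartheta\ge1$, every sequence (2) satisfying (C1)–(C3) obeys (8) for all
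$$k<c\,(\sigma\kappa)^{3/4}/\sqrt\vartheta .$$

*Proof.* Take $q=\lfloor\sqrt{\sigma/\mu}/100\rfloor$. For large $\kappa$, both (6) and the bound on the dimension $1+q+4q^2$ hold. Let $K$ be successful. By (C3) and Lemma 4.1,
$$W:=\sum_{k<K}\|g^k\|\|s^k\|\le\frac{256\mu q^2}{\sigma}\le\frac1{32}.\tag{12}$$
We discard two groups of indices $b$.

*Group 1: $h_b(x^{k_b})>1/(8q)$.* Let
$$D_k=f(x^{k+1})-f(x^k)-\langle g^k,s^k\rangle.$$
Since $f(x^K)\le f(x^0)$, we have $\sum_{k<K}D_k\le W$. Each summand of $f$ is convex and so contributes a nonnegative amount to each $D_k$. By Lemma 4.2, the contribution of $h_b$ to $D_{k_b-1}$ is exactly $h_b(x^{k_b})$. Therefore
$$\sum_{b=1}^qh_b(x^{k_b})\le W,$$
and this group has at most $8qW\le q/4$ members.

*Group 2: $W_b:=\sum_{k\in I_b}\|g^k\|\|s^k\|>1/(8q)$.* The sets $I_b$ are disjoint, so by (12) this group also has at most $q/4$ members.

At least $q/2$ indices remain. For each of them, Lemma 4.2 gives $\sum_{k\in I_b}\|s^k\|>1/2$. Condition (C2) gives $\|s^k\|^2\le\vartheta\eta_k\|g^k\|\|s^k\|$. By the Cauchy–Schwarz inequality,
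$$\frac14\le\Big(\sum_{k\in I_b}\|s^k\|\Big)^2\le\vartheta W_b\sum_{k\in I_b}\eta_k\le\frac{\vartheta}{8q}\sum_{k\in I_b}\eta_k.$$
Lemma 4.3 applies with $T=2q/\vartheta$ and yields
$$K\ge\frac{q^{3/2}}{12\sqrt\vartheta}.$$
Since $q\ge\sqrt{\sigma\kappa}/300$ for large $\kappa$, the theorem follows. $\square$

If the memory is small, sufficient decrease can be dropped at the price of a smaller exponent.

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. For all large $\kappa$ there are $f$ and $x^0$ as in (7), in dimension at most $\kappa-1$, such that every sequence (2) satisfying (C1) and
$$f(x^k)\le f(x^0),\qquad\|d^k+\gamma_k\nabla f(x^k)\|\le\gamma_kG/2\qquad\text{for all }k\tag{13}$$
obeys (8) for all $k<c\kappa^{2/3}$.

*Proof.* Take $q=\lfloor\mu^{-1/3}/13\rfloor$. Then (6) and the dimension bound hold for large $\kappa$, and $\mu q^3\le1/2197$. Let $K$ be successful.

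We have $f(x^0)\le16\mu^2M=a^2/4\le a^2/(2\mu)$. Every iterate therefore satisfies
$$\frac{(a-\mu w^k)^2}{2\mu}+\sum_bh_b(x^k)\le f(x^k)+\frac{a^2}{2\mu}\le\frac{a^2}\mu=256\mu q^2<\frac1{8q}.$$
This has two consequences. First, Lemma 4.2 gives $w^{k_{b+1}}-w^{k_b}>1/2$ for every $b$. Second, since $\partial_wh_b\ge0$,
$$-\partial_wf(x^k)\le a-\mu w^k\le2a.$$
With (13) and $G\le2a$, the latter bound gives $w^{k+1}-w^k\le3a\eta_k$. Hence, for every $b$,
$$\sum_{k\in I_b}\eta_k\ge\frac1{6a}=\frac1{96\mu q}\ge q^2.$$
Lemma 4.3 with $T=q^2$ gives $K\ge q^2/12$. $\square$

**Remark 4.1.** Both theorems apply to gradient descent, for which $d^k=-\nabla f(x^k)$. With Armijo steps and fixed $\rho$, it needs $\Omega(\kappa^{3/4})$ iterations. With any nonnegative steps that stay in the initial level set, it needs $\Omega(\kappa^{2/3})$. The function is fixed in advance, so adaptive and randomized stepsizes are included.

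**Remark 4.2.** Fix $\sigma$ and $\vartheta$, and let $k$ be large. Choose $\kappa$ as a suitable multiple of $k^{4/3}$ in Theorem 4.1. Then (1) and (8) give a smooth convex function on which
$$\min_{j\le k}\big(f(x^j)-f^*\big)\ge\frac{c'L\|x^0-x^*\|^2}{k^{4/3}},\qquad\min_{j\le k}\|\nabla f(x^j)\|\ge\frac{c'\sqrt{L(f(x^0)-f^*)}}{k^{2/3}},$$
where $c'>0$ depends only on $\sigma$ and $\vartheta$. Unrestricted first-order methods attain $k^{-2}$ and $k^{-1}$, respectively [8, 19].

## 5. Convergence rate

We return to rule (R). When the objectives conflict, its safeguard enforces the bounds on the memory that Section 4 assumed. We embed $f$ by the lifting used in [9].

**Theorem 5.1.** Let $m\ge2$. There is an absolute constant $c>0$ such that the following statements hold. Each concerns a problem in dimension at most $\kappa$ whose objectives differ by affine functions, together with a fixed starting point.

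(i) For every $\rho\in(0,1)$ and all $\kappa\ge\kappa_0(\rho)$, there is a problem on which every sequence satisfying (R) and (3) has
$$\|v(x^k)\|>\|v(x^0)\|/16\qquad\text{for all }k<c(\rho\kappa)^{3/4}.$$

(ii) For all large $\kappa$, there is a problem on which every sequence satisfying (R) and staying in $\mathcal L$ has
$$\|v(x^k)\|>\|v(x^0)\|/16\qquad\text{for all }k<c\kappa^{2/3}.$$

*Proof.* For (i), take $f$ from Theorem 4.1 with $\sigma=\rho/3$. For (ii), take $f$ from Theorem 4.2. Add one real variable $\xi$, started at zero, and define
$$F_i(x,\xi)=f(x)+\frac\mu2(\xi-c_i)^2,$$
where $c_1=-4\kappa G/\mu$, $c_2=4\kappa G/\mu$ and $c_i=0$ for $i>2$.

On the hyperplane $\xi=0$ we have
$$v=(-\nabla f(x),0),\qquad\|JF\|\ge4\kappa G.$$
By induction, all iterates and directions lie in this hyperplane, and their $x$-components form a sequence (2) for $f$.

In both cases $f(x^k)\le f(x^0)$. Thus (1) gives $\|v\|^2\le\kappa G^2$ at every iterate, so $\|JF\|\ge2\|v\|$. Lemma 3.1 now gives (C1) and
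$$\|d^k-\gamma_kv\|\le\gamma_k\min\{\|v\|,\ G/2\}.$$
Hence (C2) holds with $\vartheta=2$, and (13) holds as well. In case (i), (3) and (4) give (C3) with $\sigma=\rho/3$. The two claims follow from Theorems 4.1 and 4.2. $\square$

**Remark 5.1.** These problems satisfy assumptions (A1)–(A4) of [4]; in particular, (A4) follows by applying (1) to each objective. The only Pareto critical point in the hyperplane is $\bar x=(x^*,0)$. Suppose that an estimate of the form stated in [4, Theorem 5.2],
$$F(x^k)-F(\bar x)\preceq(1-\nu)^k\big(F(x^0)-F(\bar x)\big),$$
holds in case (i). Then (8) forces $\nu=O((\rho\kappa)^{-3/4})$. Part (i) covers Goldstein and Wolfe steps. Part (ii) covers nonmonotone searches of maximum and average type, since these remain in $\mathcal L$.

If the objectives may have different curvatures, a simpler example determines the exact order. It relies on the objective imbalance studied for steepest descent in [20]. Estimate (5) shows that the memory cannot overcome this imbalance.

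**Theorem 5.2.** Let $\kappa>36$, $x^0=(0,1/10)$ and
$$F_1(x)=\frac{(x_1+1)^2+x_2^2}{2\kappa},\qquad F_2(x)=\frac{(x_1-1)^2+x_2^2}{2}.$$
Every sequence satisfying (R) and $F(x^{k+1})\preceq F(x^k)$ has
$$\|v(x^k)\|\ge\frac13\Big(1-\frac{36}\kappa\Big)^k\|v(x^0)\|.$$

*Proof.* Let $x\in\mathcal L$. Adding the inequalities for $\kappa F_1$ and $F_2$ gives $\|x\|\le1/10$. Also
$$\kappa(1-x_1)\nabla F_1(x)+(1+x_1)\nabla F_2(x)=(0,2x_2),$$
and the two weights are positive with sum at least $0.9\kappa$. On the other hand, the second coordinate of every convex combination of the gradients has modulus at least $|x_2|/\kappa$. Thus
$$|x_2|/\kappa\le\|v(x)\|\le3|x_2|/\kappa.\tag{14}$$
In particular, $\|JF(x)\|\ge0.9\ge2\|v(x)\|$.

Next, $\langle\nabla F_1(x),\nabla F_2(x)\rangle=(\|x\|^2-1)/\kappa<0$. If $\lambda_2(x)$ were zero, then $v(x)=-\nabla F_1(x)$ would be an ascent direction for $F_2$. Therefore $\lambda_2(x)>0$, and $\langle\nabla F_2(x),v(x)\rangle=-\|v(x)\|^2$.

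At $x=x^k$, (5) and then (4) with Proposition 2.1(ii) give
$$-\langle\nabla F_2(x^k),d^k\rangle\le3\gamma_k\|v(x^k)\|^2\le6\|v(x^k)\|\|d^k\|.$$
Since $F_2$ has identity Hessian and does not increase,
$$\alpha_k\|d^k\|\le12\|v(x^k)\|\le36|x_2^k|/\kappa.$$
So $|x_2^{k+1}|\ge(1-36/\kappa)|x_2^k|$, and (14) finishes the proof. $\square$

Together with Proposition 3.1, this shows that the best worst-case order under (R) with monotone steps is $\kappa\log(1/\varepsilon)$ for two objectives. Rescaling $F_1$ removes the difficulty in this example. In Theorem 5.1 there is no imbalance of curvature to remove.

## 6. Role of the structural conditions

The following auxiliary result shows that Theorem 4.1 fails if either (C1) or (C2) is deleted. The method is of heavy-ball type, and its potential contains the aggregate linearization error familiar from bundle methods [21]. It uses the full freedom of (2): long memory, $\gamma_k=0$ in one version, and steps with $\alpha_k=0$ in the other.

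**Proposition 6.1.** For $m=1$ and every $f$ with condition number $\kappa$, there is a sequence (2) that satisfies (C1) and (C3) with $\sigma=1/6$ and reduces $\|\nabla f\|$ by a factor of $16$ in $O(\kappa^{2/3})$ iterations. There is another such sequence satisfying (C2) with $\vartheta=3/2$ and (C3) with $\sigma=1/6$.

*Proof.* Normalize $L=1$, and put $T=6\kappa^{1/3}$ and $\theta=1/(8T)$. It suffices to halve the gradient norm. Start at $x$ with $p=-\nabla f(x)$ and $G=\|p\|$. Repeat the following round while $g=\nabla f(x)$ satisfies $\|g\|>G/2$.

*Case A: $\|g\|>2\|p\|$.* Set $x^+=x-g/2$ and $p^+=p$.

*Case B: $\|g\|\le2\|p\|$.* Define
$$r(t)=\frac{f(x)-f(x+tp)}{t\|p\|^2},\qquad r(0)=\frac{-\langle g,p\rangle}{\|p\|^2}\le2.$$
This function is continuous and nonincreasing. Take $t=0$ if $r(0)\le2/3$. Otherwise take $t=T$ if $r(T)\ge1/3$, and in the remaining case take $t\in(0,T)$ with $1/3\le r(t)\le2/3$. Set
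$$z=x+tp,\qquad h=\nabla f(z),\qquad x^+=z-h/2,\qquad p^+=(1-\theta)p-\theta h.$$
Write $r=r(t)$. Then $r\ge1/3$ if $t>0$, and $r\le2/3$ if $t<T$. By convexity, $-\langle h,p\rangle\le r\|p\|^2$.

To count the rounds, define
$$E(x,p)=f(x)+\langle p,x\rangle-\min_{x'}\big(f(x')+\langle p,x'\rangle\big),$$
$$\Phi=E(x,p)+4T^2\|p\|^2+\frac6T(f(x)-f^*).$$
The function $E$ is nonnegative, convex in $p$, and zero at $p=-\nabla f(x)$. A gradient step of size $1/2$ lowers $f$ by at least $3/8$ of the squared gradient norm. In Case A, therefore,
$$\Phi^+-\Phi\le-\tfrac38\|g\|^2+\tfrac12\|g\|\|p\|\le-\tfrac18\|g\|^2.$$

In Case B, convexity of $E$ and $E(z,-h)=0$ give the first of the following four estimates, and the others are direct:
$$\begin{aligned}
E(z,p^+)-E(x,p)&\le E(z,p)-E(x,p)=t(1-r)\|p\|^2,\\
E(x^+,p^+)-E(z,p^+)&\le-\big(\tfrac38-\tfrac\theta2\big)\|h\|^2+\|p\|^2,\\
4T^2(\|p^+\|^2-\|p\|^2)&\le-T(1-r)\|p\|^2+\tfrac18(\|p\|^2+\|h\|^2),\\
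\tfrac6T(f(x^+)-f(x))&\le-\tfrac{2t}T\|p\|^2.
\end{aligned}$$
Since $T\ge6$, we have $(T-t)(1-r)\ge2(T-t)/T$. Adding the four estimates gives
$$\Phi^+-\Phi\le-\tfrac78\|p\|^2\le-\tfrac18\|g\|^2.$$
Initially $\Phi\le(4T^2+3\kappa/T)G^2$, and each round lowers $\Phi$ by at least $G^2/32$. There are thus $O(\kappa^{2/3})$ rounds.

It remains to check the conditions. Gradient steps satisfy (C1)–(C3). A step along $p$ with $t>0$ lowers $f$ by at least $t\|p\|^2/3\ge\|g\|\|tp\|/6$, so it satisfies (C3). In the first round $p=-g$. Later, $p$ is a nonnegative combination of earlier directions, which gives (C1) with $\gamma_k=0$.

For the second sequence, precede each step along $p$ by a step of size zero in the direction $-g$. Then $p=v(x^k)-d^{k-1}+p$ is a representation (2) with $\gamma_k=1$. Since $r(0)>2/3$, we have $\|p\|\le\frac32\|g\|$, which is (C2). $\square$

## 7. Conclusions

With at least two objectives, no choice of memory length, admissible parameters or Armijo stepsizes brings the method of [4] below order $\kappa^{3/4}$ in the worst case. This holds even when the objectives differ only by affine functions. Nonmonotone searches that remain in the initial level set also cannot reach order $\sqrt\kappa$. For two objectives of unequal curvature and monotone steps, the order of steepest descent is optimal under rule (R).

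We have not shown that the exponents $3/4$ and $2/3$ in Theorem 5.1 are attained, and those bounds concern a fixed reduction factor. For one objective, rule (R) does not imply (C2). In that case Theorem 4.1 shows only that a run succeeding in $K$ iterations, with fixed $\rho$, must contain a direction with $\|d^k\|/(\gamma_k\|v(x^k)\|)=\Omega(\kappa^{3/2}/K^2)$. The optimal exponent under (C1)–(C3) with fixed constants remains open.
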